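# Two-Sided Risk Envelopes for Early Stopping with Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Outside least squares, early stopping and ridge regularization are usually compared by showing that they obey the same upper bound. We compare their actual errors. Consider proximal gradient descent, with step sizes at most $1/L$, on an $L$-smooth convex loss plus a convex penalty. We measure the error relative to a target $z$ by the Bregman divergence of the objective. This is the in-sample prediction error in linear regression, and the KL divergence of the fitted model from the target in generalized linear models.

We prove that, on every data set, the error of the last iterate at elapsed time $\tau$ lies between the errors of the ridge solutions at $\lambda=1/\tau$ and $\lambda=1/(4\tau)$, up to universal factors and an additive bias term of order $\|\theta_0-z\|_2^2/\tau$. No curvature, design or noise assumption is needed. The proof uses a basic inequality whose reference point moves, and shows that one monotone variance function governs both estimators.

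In particular, early-stopped ISTA and the elastic net have the same prediction error, up to constants and the penalty of the target. The additive term is necessary: on some designs the elastic net attains error of order $(\log n)/n$, while ISTA cannot improve on order $\sqrt{(\log n)/n}$ for any penalty level or stopping time.

## 1 Introduction

This paper proves a *risk envelope*, a two-sided comparison between the errors of implicit and explicit regularization. For a convex objective $f$, the two estimators are

$$\theta_T\qquad\text{and}\qquad \hat\theta_\lambda=\arg\min_\theta\ f(\theta)+\lambda\|\theta-\theta_0\|_2^2 .$$

Here $\theta_T$ is the last iterate of (proximal) gradient descent started at $\theta_0$. The sum $\tau$ of its step sizes is its elapsed time.

Paik, Zhou and Tibshirani (2025) connect the two through the basic inequality

$$f(\theta_T)-f(z)\le \frac1{2\tau}\Big(\|\theta_0-z\|_2^2-\|\theta_T-z\|_2^2\Big).\tag{1}$$

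It places the penalized training loss of $\theta_T$ between the ridge criteria at $\lambda=1/(4\tau)$ and $\lambda=1/\tau$. It also gives risk bounds of the same order for the two estimators. Their experiments show more: the risk curves themselves follow each other. Matching upper bounds cannot explain this, because both may be loose, and their paper ends by describing such looseness as the price of generality.

We show that the envelope holds for the error itself, at the same two penalty levels. Let $\mathrm{Err}(\theta)$ be the Bregman divergence $D_f(z,\theta)$, and let $b=\|\theta_0-z\|_2$. For convex $f$ and step sizes at most $1/L$, where $L$ is the smoothness constant of its smooth part, we prove

$$\frac12\,\mathrm{Err}(\hat\theta_{1/\tau})-\frac{5b^2}{4\tau}\ \le\ \mathrm{Err}(\theta_T)\ \le\ 16\,\mathrm{Err}(\hat\theta_{1/(4\tau)})+\frac{18\,b^2}{\tau}.\tag{2}$$

The inequality is deterministic and contains no noise term. One may therefore take expectations or quantiles under any distribution, and let $T$ depend on the data. Up to the bias term, upper bounds, lower bounds and tuning rules for either estimator pass to the other.

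The obstacle to deriving (2) from (1) is that noise carries the iterates far from $z$ along directions in which $f$ is nearly linear. This motion causes little error, but a fixed reference point charges for all of it. We let the reference point drift in the same direction.

**Summary of contributions.**

- We prove a basic inequality with a moving reference point (Section 2).
- We bound the error of both estimators from above and below by one variance function, and deduce (2) (Section 3).
- For logistic regression with bounded features, we compare the optimally tuned prediction risks. In the well-specified case we also determine the variance of the last iterate (Section 4).
- We compare ISTA with the elastic net on every design, and show that the additive term cannot be removed (Section 5).
- We prove an upper envelope for FISTA, and show that the upper envelope fails for exponentiated gradient descent (Section 6).

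**Related work.** For least squares, Ali et al. (2019) bound the risk of gradient flow by 1.69 times that of ridge. Wu et al. (2025b) prove constant-factor dominance under random designs. These results need no additive term, but rely on both estimators being linear in the response.

For general losses, Suggala et al. (2018) compare the two paths under strong convexity. Wu et al. (2025a) show that, for smooth convex losses, the paths have comparable norms and an angle of at most $\pi/4$. Upper bounds on the risk of early stopping are given by Wei et al. (2017), Vaškevičius et al. (2020) and Schölpple et al. (2026). We know of no earlier comparison of the actual errors that holds for all convex losses.

Several of our tools are known:

- Theorem 1 rearranges a standard potential inequality. See Güler (1991) and Muratori and Savaré (2020) for proximal points and flows, and Taylor and Bach (2019) and Teboulle and Vaisbourd (2023) for gradient steps.
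- Moving comparators are familiar in online learning (Zinkevich, 2003).
- The closest precedent for Theorem 2 is in numerical analysis. Nochetto et al. (2000) bound the distance between a gradient flow and its backward Euler approximation by comparing the flow with a linear interpolant. Their one-step error indicator is, up to scaling, our variance function.

What is new here is that this function controls the statistical error of the last iterate from both sides.

## 2 Basic inequalities for proximal gradient descent

**Definitions and notation.** Unmarked norms are Euclidean, and $C$ denotes a universal constant whose value may change. For a convex function $\varphi$ and a specified subgradient $p\in\partial\varphi(\theta)$, write

$$D_\varphi(r,\theta)=\varphi(r)-\varphi(\theta)-\langle p,r-\theta\rangle\ge0 .$$

**Assumption As1.** *We have $f=g+h$, where $g:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, and $h$ is closed, proper and convex. The step sizes satisfy $\eta_t\in(0,1/L]$, or just $\eta_t>0$ if $g=0$.*

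The iterates and elapsed times are

$$\theta_{t+1}=\mathrm{Prox}_{\eta_th}\big(\theta_t-\eta_t\nabla g(\theta_t)\big),\qquad \tau_t=\sum_{j<t}\eta_j,\qquad \tau=\tau_T,$$

with $T\ge1$ unless stated otherwise. The case $h=0$ is gradient descent. The case $g=0$ is implicit gradient descent on an arbitrary closed convex loss.

Put $G_t=(\theta_t-\theta_{t+1})/\eta_t$. The algorithm supplies the subgradients

$$\sigma_{t+1}=G_t-\nabla g(\theta_t)\in\partial h(\theta_{t+1}),\qquad p_{t+1}=\nabla g(\theta_{t+1})+\sigma_{t+1}\in\partial f(\theta_{t+1}).$$

At a point $\theta=\mathrm{Prox}_{sf}(c)$ we use the subgradient $(c-\theta)/s$. We call $s$ its *time* and $c$ its *center*. Thus $\hat\theta_\lambda$ has time $1/(2\lambda)$ and center $\theta_0$.

Fix any $z$ with $f(z)<\infty$, and set

$$b=\|\theta_0-z\|,\qquad \mathrm{Err}(\theta)=D_f(z,\theta)=D_g(z,\theta)+D_h(z,\theta).$$

The second summand is the standard error measure for convex regularization (Burger and Osher, 2004).

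**Definition 1 (Variance function).** *For $s>0$, let $u_s=\mathrm{Prox}_{sf}(z)$ and*

$$V(s)=\mathrm{Err}(u_s)=f(z)-f(u_s)-\|u_s-z\|^2/s .$$

This is the error of a ridge estimator that shrinks toward the target itself.

We use two elementary inequalities. Smoothness and convexity give (Nesterov, 2003, Theorem 2.1.5)

$$D_g(r,\theta)\ge\frac{\eta_t}{2}\|\nabla g(r)-\nabla g(\theta)\|^2.\tag{3}$$

For $p\in\partial\varphi(\theta)$, $p'\in\partial\varphi(\theta')$ and $\rho\in[0,1]$,

$$\big\langle p-p',\ \theta-\rho z-(1-\rho)\theta'\big\rangle\ge\rho\big[D_\varphi(z,\theta)-D_\varphi(z,\theta')\big]+D_\varphi(\theta,\theta').\tag{4}$$

To see (4), start from the identity $\langle p-p',\theta-r\rangle=D_\varphi(r,\theta)-D_\varphi(r,\theta')+D_\varphi(\theta,\theta')$. Average it over $r=z$ and $r=\theta'$ with weights $\rho$ and $1-\rho$, and drop the term $(1-\rho)D_\varphi(\theta',\theta)$.

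### 2.1 Basic inequality with a fixed reference point

**Lemma 1.** *Under Assumption As1, for every $t\ge0$ and every $r$ with $f(r)<\infty$,*

$$\|\theta_{t+1}-r\|^2+2\eta_t\big(f(\theta_{t+1})-f(r)\big)+\eta_t^2\|p_{t+1}\|^2\le\|\theta_t-r\|^2.\tag{5}$$

*Also, $\|p_{t+1}\|\le\|G_t\|\le\|p_t\|$ for $t\ge1$.*

*Proof.* Let $\delta=\nabla g(\theta_{t+1})-\nabla g(\theta_t)=p_{t+1}-G_t$. Convexity and (3) give

$$
\begin{aligned}
f(r)&\ge g(\theta_t)+\langle\nabla g(\theta_t),r-\theta_t\rangle+h(\theta_{t+1})+\langle\sigma_{t+1},r-\theta_{t+1}\rangle,\\
g(\theta_t)&\ge g(\theta_{t+1})+\eta_t\langle\nabla g(\theta_{t+1}),G_t\rangle+\tfrac{\eta_t}2\|\delta\|^2 .
\end{aligned}
$$

Together,

$$f(r)-f(\theta_{t+1})\ge\langle G_t,r-\theta_{t+1}\rangle+\tfrac{\eta_t}2\big(\|p_{t+1}\|^2-\|G_t\|^2\big).$$

Expanding $\|\theta_t-r\|^2=\|\theta_{t+1}-r+\eta_tG_t\|^2$ gives (5).

Adding (3) in both orders gives $-\langle\delta,G_t\rangle\ge\|\delta\|^2$, so $\|p_{t+1}\|\le\|G_t\|$. Since $\sigma_{t+1}-\sigma_t=G_t-p_t$, monotonicity of $\partial h$ gives $\langle G_t-p_t,G_t\rangle\le0$. Hence $\|G_t\|\le\|p_t\|$. ∎

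**Theorem 1 (Fixed reference point).** *Under Assumption As1, let $c_T=\theta_T+\tau p_T$. Then $\theta_T=\mathrm{Prox}_{\tau f}(c_T)$, and*

$$\|c_T-z\|^2\le b^2+2\tau\,\mathrm{Err}(\theta_T).\tag{6}$$

*Proof.* The first claim restates $p_T\in\partial f(\theta_T)$. For the second, define

$$\Phi_t=\|\theta_t-z\|^2+2\tau_t\big(f(\theta_t)-f(z)\big)+\tau_t^2\|p_t\|^2 .$$

By (5), $\Phi_1\le b^2$. For $t\ge1$, Lemma 1 with $r=\theta_t$ gives $f(\theta_{t+1})-f(\theta_t)\le-\eta_t\|p_{t+1}\|^2$. Combining this with (5) at $r=z$,

$$\Phi_{t+1}-\Phi_t\le\tau_t^2\big(\|p_{t+1}\|^2-\|p_t\|^2\big)\le0 .$$

Finally, $\Phi_T=\|c_T-z\|^2-2\tau\,\mathrm{Err}(\theta_T)$. ∎

An early-stopped iterate is therefore exactly a ridge solution with a displaced center, and its own error bounds the displacement.

### 2.2 Basic inequality with a moving reference point

Fix $s\ge\tau$. The reference point now travels from $z$ toward $u_s$ at constant velocity. Define

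$$v=\frac{u_s-z}{s},\qquad \rho_t=1-\frac{\tau_t}{s},\qquad z_t=z+\tau_tv=\rho_tz+(1-\rho_t)u_s .$$

Note that $-v\in\partial f(u_s)$.

**Theorem 2 (Moving reference point).** *Under Assumption As1, let $s\ge\tau$ and $Q=b^2+2\tau V(s)$. Then*

$$\|\theta_T-z_T\|^2+2\sum_{t<T}\eta_t\rho_t\big[D_g(z,\theta_t)-V(s)\big]\le b^2.\tag{7}$$

*In particular $\|\theta_T-z_T\|^2\le Q$. Moreover,*

$$\|\theta_T-z_T\|^2+\frac{\tau^2}2\big(\|p_T\|^2-\|v\|^2\big)\le Q.\tag{8}$$

*Proof.* Write $u=u_s$, $V=V(s)$ and $\Delta_t=\theta_t-z_t$.

*Step 1: Cancelling the drift.* We have $\bar\sigma:=-v-\nabla g(u)\in\partial h(u)$. Put $\phi=\nabla g(\theta_t)-\nabla g(u)$ and $\psi=\sigma_{t+1}-\bar\sigma$. The update becomes

$$\Delta_{t+1}+\eta_t\psi=\Delta_t-\eta_t\phi .$$

Apply (4) to $g$, using (3), and then to $h$:

$$
\begin{aligned}
\langle\phi,\Delta_t\rangle&\ge\rho_t\big[D_g(z,\theta_t)-D_g(z,u)\big]+\tfrac{\eta_t}2\|\phi\|^2,\\
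\langle\psi,\Delta_{t+1}\rangle&\ge-\rho_{t+1}D_h(z,u)\ge-\rho_tD_h(z,u).
\end{aligned}
$$

Squaring the update now gives

$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+2\eta_t\rho_t\big[V-D_g(z,\theta_t)\big].$$

Summing over $t<T$ proves (7).

*Step 2: Tilting the one-step inequality.* Let

$$E(\theta)=D_f(\theta,u)=f(\theta)-f(u)+\langle v,\theta-u\rangle,\qquad N_t=\|p_t\|^2-\|v\|^2 .$$

Then $E\ge0$, and convexity gives $E(z_t)\le\rho_tV\le V$. Expanding the square shows that (5) is the same inequality as

$$\|\theta_{t+1}-r-\eta_tv\|^2+2\eta_t\big(E(\theta_{t+1})-E(r)\big)+\eta_t^2N_{t+1}\le\|\theta_t-r\|^2.\tag{9}$$

*Step 3: Passing to the last iterate.* If $N_T\le0$, then (8) follows from (7). Suppose $N_T>0$. By Lemma 1, $N_t\ge N_T$ for $1\le t\le T$.

Taking $r=\theta_t$ in (9) gives $E(\theta_t)\ge E(\theta_{t+1})+\eta_tN_T/2$ for $1\le t<T$. Hence

$$E(\theta_{t+1})\ge(\tau-\tau_{t+1})N_T/2 .$$

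Now take $r=z_t$ in (9) and sum:

$$\|\Delta_T\|^2+N_T\sum_{t<T}\eta_t(\tau-\tau_t)\le Q .$$

The sum is at least $\int_0^\tau(\tau-x)\,dx=\tau^2/2$. This proves (8). ∎

## 3 Application: Risk envelopes

We first compare two proximal points with different times and centers.

**Lemma 2.** *Let $\theta=\mathrm{Prox}_{sf}(c)$ and $\theta'=\mathrm{Prox}_{s'f}(c')$, with $\alpha=s/s'<1$. Put*

$$\omega=(c-z)-\alpha(c'-z),\qquad \zeta=(\theta-z)-\alpha(\theta'-z).$$

*Then*

$$\mathrm{Err}(\theta)\le\mathrm{Err}(\theta')+\frac{\|\omega\|^2}{4s(1-\alpha)},\qquad \|\zeta\|^2\le\|\omega\|^2+2s\,\mathrm{Err}(\theta').$$

*Proof.* The two subgradients satisfy $s(p-p')=\omega-\zeta$. So (4) with $\rho=1-\alpha$ gives

$$s(1-\alpha)\big[\mathrm{Err}(\theta)-\mathrm{Err}(\theta')\big]\le\langle\omega-\zeta,\zeta\rangle .$$

The right side is at most $\|\omega\|^2/4$, which gives the first claim. It is also at most $(\|\omega\|^2-\|\zeta\|^2)/2$, which gives the second. ∎

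Taking both centers equal to $z$ shows that **$V$ is nondecreasing**. Taking one center equal to $z$ and the other equal to $\theta_0$ gives, for $s=1/(2\lambda)$ and any $a>1$,

$$V(s/a)-\frac{b^2}{4(a-1)s}\ \le\ \mathrm{Err}(\hat\theta_\lambda)\ \le\ V(as)+\frac{a\,b^2}{4(a-1)s}.\tag{10}$$

Our main theorem says that the same function governs early stopping.

**Theorem 3 (Error of the last iterate).** *Under Assumption As1, for every $a\in(1,2]$,*

$$\frac{2(a-1)}{2a-1}V(\tau/a)-\frac{b^2}{2(2a-1)\tau}\ \le\ \mathrm{Err}(\theta_T)\ \le\ \Big(\frac{a+1}{a-1}\Big)^2V(a\tau)+\frac{2a}{(a-1)^2}\,\frac{b^2}\tau .$$

*In particular,*

$$\frac23V(\tau/2)-\frac{b^2}{6\tau}\ \le\ \mathrm{Err}(\theta_T)\ \le\ 9V(2\tau)+\frac{4b^2}\tau.\tag{11}$$

*Proof.*

*Step 1: The lower bound.* Apply Lemma 2 to $u_{\tau/a}$ and $\theta_T=\mathrm{Prox}_{\tau f}(c_T)$, so that $\omega=-(c_T-z)/a$. By (6),

$$V(\tau/a)\le\mathrm{Err}(\theta_T)+\frac{b^2+2\tau\,\mathrm{Err}(\theta_T)}{4(a-1)\tau}.$$

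Rearranging gives the claim.

*Step 2: Reducing the upper bound to an inner product.* Use Theorem 2 with $s=a\tau$, and put

$$\Delta=\theta_T-z_T,\qquad e=\tau(p_T+v),\qquad k=\frac1{a-1}\ge1 .$$

Inequality (4) with $\rho=1-1/a$ gives

$$\mathrm{Err}(\theta_T)\le V(s)+(1+k)\langle e,\Delta\rangle/\tau.\tag{12}$$

*Step 3: Bounding the inner product.* Monotonicity of $\partial f$ gives

$$0\le\langle e,\theta_T-u_s\rangle=\langle e,\Delta\rangle-(a-1)\tau\langle e,v\rangle .$$

Using this and then $\|e-2k\Delta\|^2\ge0$,

$$
\begin{aligned}
\tau^2\big(\|p_T\|^2-\|v\|^2\big)&=\|e\|^2-2\tau\langle e,v\rangle\\
&\ge\|e\|^2-2k\langle e,\Delta\rangle\\
&\ge2k\langle e,\Delta\rangle-4k^2\|\Delta\|^2 .
\end{aligned}
$$

By (8), the left side is at most $2Q-2\|\Delta\|^2$. Since $\|\Delta\|^2\le Q$,

$$2k\langle e,\Delta\rangle\le2Q+(4k^2-2)\|\Delta\|^2\le4k^2Q .$$

Substituting into (12) gives $\mathrm{Err}(\theta_T)\le(1+2k)^2V(s)+2k(1+k)b^2/\tau$, which is the upper bound. ∎

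**Corollary 1 (Risk envelope).** *Under Assumption As1,*

$$
\begin{aligned}
\mathrm{Err}(\theta_T)&\le16\,\mathrm{Err}(\hat\theta_\lambda)+18\,b^2/\tau&&\text{whenever }0<\lambda\le1/(4\tau),\\
\mathrm{Err}(\hat\theta_\lambda)&\le2\,\mathrm{Err}(\theta_T)+\tfrac52\lambda b^2&&\text{whenever }\lambda\ge1/\tau .
\end{aligned}
$$

*In particular, (2) holds.*

*Proof.* Put $s=1/(2\lambda)$. In the first case $s\ge2\tau$. Theorem 3 with $a=5/3$, and (10) with $a=3s/(5\tau)\ge6/5$, give

$$\mathrm{Err}(\theta_T)\le16V(5\tau/3)+\frac{15b^2}{2\tau},\qquad V(5\tau/3)\le\mathrm{Err}(\hat\theta_\lambda)+\frac{5b^2}{8\tau}.$$

In the second case $\alpha=s/\tau\le1/2$. Apply Lemma 2 with centers $\theta_0$ and $c_T$. By (6),

$$\|\omega\|^2\le2b^2+2\alpha^2\big(b^2+2\tau\,\mathrm{Err}(\theta_T)\big)\le\tfrac52b^2+2s\,\mathrm{Err}(\theta_T).$$

Dividing by $4s(1-\alpha)\ge2s$ finishes the proof. ∎

The same argument compares any two points on the two paths, including their positions.

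**Corollary 2 (Solution paths).** *Under Assumption As1, let each of $\theta,\theta'$ be an iterate or a ridge solution, with times $s$ and $s'$ such that $0<s\le s'/2$. Then*

$$\mathrm{Err}(\theta)+\frac1s\Big\|(\theta-z)-\frac s{s'}(\theta'-z)\Big\|^2\le C\Big(\mathrm{Err}(\theta')+\frac{b^2}s\Big).$$

*Proof.* Use the upper bounds in Theorem 3 and (10) with $a=5/3$, and their lower bounds with $a=6/5$. This gives

$$\mathrm{Err}(\theta)\le16V(5s/3)+\frac{8b^2}s,\qquad V(5s/3)\le V(5s'/6)\le\frac72\mathrm{Err}(\theta')+\frac{5b^2}{4s'}.$$

The centers of both estimators satisfy (6) at their respective times. So in Lemma 2, $\|\omega\|^2\le C(b^2+s\,\mathrm{Err}(\theta'))$, and its second inequality bounds the remaining term. ∎

When both estimators are iterates, Corollary 2 limits double descent in training time. Once the error exceeds a large constant times $b^2/\tau$, no iterate beyond time $2\tau$ can reduce it by more than a constant factor.

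**Leading constant one.** Take $s=\tau$ in (7), and weights $w_t\propto\eta_t(\tau-\tau_t)$ that sum to one. Since $\sum_{t<T}\eta_t\rho_t\ge\tau/2$,

$$\sum_{t<T}w_tD_g(z,\theta_t)\le V(\tau)+b^2/\tau .$$

**The time shift is necessary.** Neither side of Theorem 3 holds at $a=1$ with positive finite constants. Take $d=1$, $g=0$, $z=0$, one step of size $1$, and $M>1$.

- If $f(\theta)=M(M-\theta)_+$ and $\theta_0=1$, then $V(1)=0$ and $\mathrm{Err}(\theta_1)=M$.
- If $f(\theta)=M(M-1-\theta)_+$ and $\theta_0=-1$, then $V(1)=M-1$ and $\mathrm{Err}(\theta_1)=0$.

In both cases $b^2/\tau=1$, and $M$ is arbitrary.

## 4 Application: GLMs with gradient descent

Let $X\in\mathbb R^{n\times d}$ be fixed, with rows $x_i$, and write $\widehat\Sigma=X^\top X/n$. Let $Y=\mu+\epsilon$, where $\mu=\mathbb EY$. For an exponential family $(P_u)_{u\in\mathbb R}$ with cumulant function $A$, the loss is

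$$f(\theta)=\frac1n\sum_{i=1}^n\big[A(x_i^\top\theta)-y_i\,x_i^\top\theta\big].$$

Take $\theta_0=0$. Linear terms cancel in a Bregman divergence, so

$$\mathrm{Err}(\theta)=\frac1n\sum_{i=1}^n\mathrm{KL}\big(P_{x_i^\top\theta}\,\big\|\,P_{x_i^\top z}\big).$$

Thus (2) compares the KL errors of early stopping and ridge on every design and response vector. It applies to gradient descent in linear and logistic regression, and to implicit gradient descent in Poisson regression.

The prediction risk $\mathrm{Risk}(\theta)$ of Paik et al. is $f$ with $\mu$ in place of $Y$. Suppose it has a minimizer $\theta^*$, and take $z=\theta^*$. The excess risk is

$$R(\theta):=\mathrm{Risk}(\theta)-\mathrm{Risk}(\theta^*)=D_f(\theta,\theta^*).$$

In linear regression $R=\mathrm{Err}$. In logistic regression the two differ in the order of the KL arguments, but the comparison carries over after tuning.

**Proposition 1 (Tuned prediction risk).** *Consider logistic regression, possibly misspecified, with $\|x_i\|\le\kappa$ and $b=\|\theta^*\|>0$. Run gradient descent with a constant step size $\eta\le4/\|\widehat\Sigma\|_{\mathrm{op}}$. For every response vector,*

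$$
\begin{aligned}
\inf_{T\ge0}R(\theta_T)&\le C(1+\kappa b)^2\inf_{\lambda>0}\big\{R(\hat\theta_\lambda)+\lambda b^2\big\},\\
\inf_{\lambda>0}R(\hat\theta_\lambda)&\le C(1+\kappa b)^2\inf_{T\ge1}\big\{R(\theta_T)+b^2/(\eta T)\big\}.
\end{aligned}
$$

Theorem 3 also reduces the analysis of a whole trajectory to that of a strongly convex minimization. To illustrate, let $K_s=sXX^\top/n$, and let $H_s=K_s(I+K_s)^{-1}$ be the ridge hat matrix.

**Proposition 2 (Variance in logistic regression).** *Consider well-specified logistic regression with independent responses, $\|x_i\|\le\kappa$, and $\mu_i(1-\mu_i)\ge q>0$ for all $i$. Run gradient descent with fixed step sizes at most $4/\|\widehat\Sigma\|_{\mathrm{op}}$. For each $T$, with probability at least $1-4n\exp\{-q^2n/(\kappa^2\tau)\}$,*

$$\frac{q^2}6\,\frac{\|H_\tau\epsilon\|^2}n-\frac{b^2}{6\tau}\ \le\ \mathrm{Err}(\theta_T)\ \le\ \frac{15}{q^3}\,\frac{\|H_\tau\epsilon\|^2}n+\frac{4b^2}\tau .$$

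Both proofs are in Appendix A.

**Comparison with existing literature.** For fixed $q$, the noise term in Proposition 2 has mean of order $\mathrm{tr}(H_\tau^2)/n$, and it appears on both sides. Inequality (1) leads to the larger term $\tau\,\mathrm{tr}(\widehat\Sigma)/n$. Localization, as in Wei et al. (2017), leads to $\mathrm{tr}(H_\tau)/n$.

The difference can be polynomial. Suppose $\widehat\Sigma$ has one eigenvalue of order $1$ and $n-1$ eigenvalues of order $1/n$, with $b,\kappa,q$ fixed. Balancing either earlier noise term against $b^2/\tau$ gives $n^{-1/2}$. Proposition 2 gives $\mathrm{Err}(\theta_T)=O_P(n^{-2/3})$ at $\tau\asymp n^{2/3}$.

## 5 Application: ISTA and the elastic net

Let $g(\theta)=\|Y-X\theta\|^2/(2n)$, let $h$ be a seminorm, and take $\theta_0=0$. If $h=\gamma\|\cdot\|_1$, then $\theta_T$ is the ISTA iterate and $\hat\theta_\lambda$ is the elastic net (Zou and Hastie, 2005). Paik et al. (2025, Section 7.1) suggest a connection between the two.

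For an arbitrary mean vector $\mu$, define the prediction error and the value of the noiseless problem:

$$\mathsf P(\theta)=\frac1{2n}\|X\theta-\mu\|^2,\qquad \mathsf B(\tau)=\min_z\Big\{\mathsf P(z)+h(z)+\frac{\|z\|^2}\tau\Big\}.$$

**Theorem 4 (ISTA envelope).** *For every seminorm $h$, all $X,Y,\mu$, and step sizes at most $1/\|\widehat\Sigma\|_{\mathrm{op}}$,*

$$\mathsf P(\theta_T)\le64\,\mathsf P(\hat\theta_{1/(4\tau)})+66\,\mathsf B(\tau),\qquad \mathsf P(\hat\theta_{1/\tau})\le8\,\mathsf P(\theta_T)+10\,\mathsf B(\tau).$$

*Proof.* Any $\sigma\in\partial h(\theta)$ satisfies $\langle\sigma,\theta\rangle=h(\theta)$ and $|\langle\sigma,z\rangle|\le h(z)$. Hence $0\le D_h(z,\theta)\le2h(z)$. Since $D_g(z,\theta)=\|X(\theta-z)\|^2/(2n)$,

$$\mathsf P(\theta)\le2\mathsf P(z)+2\,\mathrm{Err}(\theta),\qquad \mathrm{Err}(\theta)\le2\mathsf P(\theta)+2\mathsf P(z)+2h(z).$$

Insert these into Corollary 1 and minimize over $z$. ∎

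The theorem covers the group lasso, total variation and the nuclear norm. It does not require the penalty level to exceed the noise level, as the usual lasso bounds do.

For the $\ell_1$ penalty, Corollary 1 itself is sharper, because $D_h(z,\hat\theta_\lambda)=0$ whenever $\hat\theta_\lambda$ has the correct signs on the support of $z$. Even then, the bias term is needed.

**Theorem 5 (The additive term is necessary).** *There are universal constants $c,C>0$ with the following property. For all large $n$, there is a design $X\in\mathbb R^{n\times n}$ with $\|\widehat\Sigma\|_{\mathrm{op}}=1$, and a 5-sparse vector $\theta^*$ with $\|\theta^*\|_\infty\le31$. If $\mu=X\theta^*$ and $Y\sim\mathcal N(\mu,I)$, then with probability tending to one:*

*(a) For deterministic levels $\gamma\asymp\lambda\asymp\sqrt{(\log n)/n}$, the elastic net has the correct signs on the support of $\theta^*$, and $\mathsf P(\hat\theta_\lambda)\le C(\log n)/n$.*

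*(b) For all $\gamma\ge0$, all step sizes in $(0,1]$ and all $T\ge0$ simultaneously, ISTA has $\mathsf P(\theta_T)\ge c\sqrt{(\log n)/n}$.*

The proof is in Appendix B. At $\tau\asymp1/\lambda$, the lower bound in (b) has the same order as the additive terms in Corollary 1 and Theorem 4.

**Comparison with existing literature.** Theorem 5 shows that the dominance of early stopping over ridge in least squares (Ali et al., 2019) is lost once an $\ell_1$ penalty is present, even with oracle tuning of both parameters. The design is in the spirit of the elastic irrepresentable condition of Jia and Yu (2010). The elastic net path rests at a kink of the $\ell_1$ norm for a range of $\lambda$, whereas ISTA passes through the kink without stopping.

## 6 Other iterative algorithms

### 6.1 Accelerated proximal gradient descent

FISTA (Beck and Teboulle, 2009) can be written as follows. Set $w_0=\theta_0$, $k_0=1$ and $k_{t+1}=(1+\sqrt{1+4k_t^2})/2$, and iterate

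$$
\begin{aligned}
\tilde\theta_t&=(1-k_t^{-1})\theta_t+k_t^{-1}w_t,\\
\theta_{t+1}&=\mathrm{Prox}_{\eta h}\big(\tilde\theta_t-\eta\nabla g(\tilde\theta_t)\big),\\
w_{t+1}&=w_t+k_t(\theta_{t+1}-\tilde\theta_t).
\end{aligned}
$$

Its elapsed time is $\tau_t=\eta\sum_{j<t}k_j$. Then $\tau_{t+1}=\eta k_t^2$, so $\tau=\tau_T\ge\eta(T+1)^2/4$.

**Theorem 6 (Upper envelope for FISTA).** *Suppose Assumption As1 holds with a constant step size $\eta$. Let $\mathsf d$ be a pseudometric with $\mathsf d^2\le D_g$. Then*

$$\mathsf d^2(\theta_T,z)\le5\,\mathrm{Err}(\hat\theta_{1/(8\tau)})+3b^2/\tau .$$

One may take $\mathsf d^2(\theta,z)=\|X(\theta-z)\|^2/(2n)$ in least squares, and the average squared Hellinger distance in logistic regression.

*Proof.* Use $v,z_t,E,N_t,Q$ from Theorem 2 and its proof, with $s=3\tau$. Put $U_t=w_t-z_t$ and $M=\max_{t\le T}\|U_t\|$.

*Step 1: A one-step bound.* Apply (9) to the step from $\tilde\theta_t$, with $r=(1-k_t^{-1})\theta_t+k_t^{-1}z_t$. Multiply by $k_t^2$ and use convexity of $E$:

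$$\|U_{t+1}\|^2+2\tau_{t+1}E(\theta_{t+1})+\eta\tau_{t+1}N_{t+1}\le\|U_t\|^2+2\tau_tE(\theta_t)+2\eta k_tV(s).$$

The term $\tau_0E(\theta_0)$ is read as zero.

*Step 2: A lower bound on $N_t$.* For $t\ge1$, the iterate $\theta_t$ is a convex combination of $w_1,\dots,w_t$. So $\theta_t-u_s=\bar U-(s-\bar\tau)v$ with $\|\bar U\|\le M$ and $\bar\tau\le\tau$. For $e=p_t+v$, monotonicity gives $\langle e,v\rangle\le\|e\|M/(2\tau)$. Hence

$$N_t=\|e\|^2-2\langle e,v\rangle\ge-M^2/(4\tau^2).$$

*Step 3: Summing.* Since $\eta T\le\tau$, we get $\|U_t\|^2+2\tau_tE(\theta_t)\le Q+M^2/4$ for all $t\le T$. Thus $M^2\le4Q/3$ and $E(\theta_T)\le2Q/(3\tau)$. The triangle inequality through $u_s$ gives

$$\mathsf d^2(\theta_T,z)\le2E(\theta_T)+2V(s)\le\frac{14}3V(3\tau)+\frac{4b^2}{3\tau}.$$

Finally, (10) with $a=4/3$ gives $V(3\tau)\le\mathrm{Err}(\hat\theta_{1/(8\tau)})+3b^2/(16\tau)$. ∎

### 6.2 Exponentiated gradient descent

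The upper envelope fails if gradient descent is replaced by exponentiated gradient descent from the uniform vector $\pi$, the ridge penalty by $\lambda D_{\mathrm{KL}}(\cdot,\pi)$, and $b^2$ by $D_{\mathrm{KL}}(z,\pi)$.

Fix the step sizes and any $\lambda\ne1/\tau$. On the three-point simplex, let $q_s\propto(e^s,1,e^{-s})$. These points lie on the conic $\theta_2^2=\theta_1\theta_3$, so $\pi=q_0$, $q_\tau$ and $q_{1/\lambda}$ are not collinear. Choose $w$ orthogonal to $q_{1/\lambda}-\pi$ but not to $q_\tau-\pi$, and set

$$f(\theta)=\theta_3-\theta_1+\delta\langle w,\theta-\pi\rangle^2,\qquad z=\pi .$$

The KL-penalized solution is $q_{1/\lambda}$, so its error is zero, as is the bias term. As $\delta\to0$, the last iterate tends to $q_\tau$. Its error $\delta\langle w,\theta_T-\pi\rangle^2$ is therefore positive for small $\delta>0$.

## 7 Discussion

In Euclidean geometry, a basic inequality can be both general and tight. For every problem satisfying Assumption As1, the errors of early stopping and ridge are determined by the same variance function, up to constants, a constant rescaling of time, and the bias term $b^2/\tau$. Neither the rescaling in Theorem 3 nor the bias term can be dropped.

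The results have limits. The envelope does not rank the estimators when both errors are far below $b^2/\tau$, and we have not optimized its constants. Its error measure is in-sample and has the target as its first argument. For the opposite order in logistic regression, we prove only the tuned comparison of Proposition 1. It remains open whether FISTA has a matching lower envelope, and what should replace the straight reference path for mirror descent.

## A Regarding Section 4

### A.1 Proof of Proposition 1

Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use Lemma 5 of Birgé and Massart (1998):

$$\mathsf H^2(P,P')\le\mathrm{KL}(P\|P')\le\big(2+\log\|dP/dP'\|_\infty\big)\mathsf H^2(P,P').\tag{13}$$

Put $B=\kappa b$. Under $\theta^*$, each label has probability at least $1/(1+e^B)$. So (13) gives $\mathrm{Err}(\theta)\le(3+B)R(\theta)$ for every $\theta$.

Let $\theta'$ be an estimator on either path, with time $s'$. Set

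$$M=(3+B)R(\theta')+b^2/s',\qquad s_0=b^2/(2M)\le s'/2 .$$

It suffices to find $\theta$ on the other path with $R(\theta)\le C(1+B)M$.

If the other path is gradient descent and $s_0<\eta$, take $\theta=\theta_0$. Smoothness gives $R(\theta_0)\le b^2/(2\eta)\le M$.

Otherwise choose $\theta$ with time $s\in[s_0/2,s_0]$. Write $\delta_i=x_i^\top(\theta-\theta^*)$ and $\delta_i'=x_i^\top(\theta'-\theta^*)$. Corollary 2 gives, for a universal constant $C_1$,

$$\mathrm{Err}(\theta)\le C_1M,\qquad |\delta_i-(s/s')\delta_i'|\le C_1B .$$

There are two cases for each $i$.

- If $|\delta_i|\ge2C_1B$, then $\delta_i'$ has the sign of $\delta_i$ and $|\delta_i'|\ge|\delta_i|$. By convexity, the $i$th KL term of $R(\theta)$ is at most that of $R(\theta')$.
- If $|\delta_i|<2C_1B$, the likelihood ratio is at most $e^{2C_1B}$. By (13), the $i$th term of $R(\theta)$ is at most $2+2C_1B$ times that of $\mathrm{Err}(\theta)$.

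Therefore $R(\theta)\le R(\theta')+(2+2C_1B)\,\mathrm{Err}(\theta)\le C(1+B)M$. ∎

### A.2 Proof of Proposition 2

Fix $s\in\{\tau/2,2\tau\}$, and put

$$\delta=X(u_s-\theta^*),\qquad e_i=A'(x_i^\top u_s)-\mu_i,\qquad w=H_s\epsilon .$$

The optimality condition for $u_s$ gives $\delta=K_s(\epsilon-e)$. By definition, $w=K_s(\epsilon-w)$. Since $K_s\succeq0$, we get $\langle\delta-w,w-e\rangle\ge0$, that is,

$$\langle\delta,e\rangle+\|w\|^2\le\langle w,\delta\rangle+\langle w,e\rangle.\tag{14}$$

The logistic cumulant satisfies $A''\le1/4$ and $|A'''|\le A''$. So $e_i$ has the sign of $\delta_i$, and

$$\frac{q|\delta_i|}{1+|\delta_i|}\le q\big(1-\exp(-|\delta_i|)\big)\le|e_i|\le\frac{|\delta_i|}4 .$$

This implies $q|\delta_i|\le|e_i|+\delta_ie_i$ and $\langle\delta,e\rangle\ge4\|e\|^2$.

Suppose $\|w\|_\infty\le q/2$. Then $\langle w,\delta\rangle\le\|w\|\|e\|/q+\langle\delta,e\rangle/2$. Since $q\le1/4$, (14) gives

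$$2\|e\|^2+\|w\|^2\le\frac5{4q}\|w\|\|e\|,\qquad\text{so}\qquad \frac{4q}5\|w\|\le\|e\|\le\frac5{8q}\|w\| .$$

Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ give $2\|e\|^2\le nV(s)\le\|e\|^2/q$. Hence

$$q^2\|H_s\epsilon\|^2\le nV(s)\le\frac{25}{64q^3}\|H_s\epsilon\|^2 .$$

Comparing eigenvalues shows $\|H_{2\tau}\epsilon\|\le2\|H_\tau\epsilon\|$ and $\|H_{\tau/2}\epsilon\|\ge\|H_\tau\epsilon\|/2$. The stated bounds now follow from (11).

It remains to control $\|w\|_\infty$. Since $H_s^2\preceq K_s/4$, each row of $H_s$ has squared norm at most $\tau\kappa^2/(2n)$. Hoeffding's inequality gives

$$\mathbb P(|w_i|>q/2)\le2\exp\{-q^2n/(\kappa^2\tau)\}.$$

A union bound over $i$ and the two values of $s$ completes the proof. ∎

## B Regarding Section 5: Proof of Theorem 5

**The instance.** Let $r_n=\sqrt{(\log n)/n}$, $\beta=10^{-4}r_n$ and $\nu=(1,-3,1)$. Define

$$\Sigma_0=I_3-(1-\beta)\frac{\nu\nu^\top}{11},\qquad \widehat\Sigma=\mathrm{diag}(\Sigma_0,\Sigma_0,I_{n-6}),\qquad X=\sqrt n\,\widehat\Sigma^{1/2}.$$

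Thus $\Sigma_0$ has eigenvalue $\beta$ on $\nu$ and eigenvalue $1$ on $\nu^\perp$. Take

$$\theta^*=(\theta^{(1)},\theta^{(2)},1,0,\dots,0),\qquad \theta^{(k)}=(9+11k,\,3,\,0),$$

so that $\langle\nu,\theta^{(k)}\rangle=11k$. Both estimators separate across the diagonal blocks.

Write $\xi=X^\top\epsilon/n\sim\mathcal N(0,\widehat\Sigma/n)$, so that $\nabla g(\theta)=\widehat\Sigma(\theta-\theta^*)-\xi$. Let $\xi^{(k)}$ be its $k$th three-dimensional block. With probability tending to one:

1. $\|\xi\|_\infty\le2r_n$;
2. $\|\Sigma_0^{-1/2}\xi^{(k)}\|\le r_n$ for $k=1,2$;
3. at least $n^{2/3}$ indices $j\ge8$ have $|\xi_j|\ge3r_n/4$.

For the third item, these events are independent and each has probability $n^{-9/32+o(1)}$. We work on the event that all three items hold, with $n$ large.

**Part (a).** Take $\gamma=2r_n$ and $\lambda=2\gamma/33$. Coordinates $j\ge8$ are estimated as zero, and coordinate $7$ has error $O(r_n)$.

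In block $k$, the vector

$$\zeta^{(k)}=\gamma\,(1,\,1,\,2-4k/3)+2\lambda\theta^{(k)}$$

is a subgradient of the elastic net penalty at $\theta^{(k)}$. It has norm $O(r_n)$, and

$$\langle\nu,\zeta^{(k)}\rangle=-4k\gamma/3+22k\lambda=0 .$$

Let $\Delta$ be the estimation error in this block. Optimality and monotonicity give $\Delta^\top\Sigma_0\Delta\le\langle\xi^{(k)}-\zeta^{(k)},\Delta\rangle$. Since $\Sigma_0^{-1/2}\zeta^{(k)}=\zeta^{(k)}$,

$$\|\Sigma_0^{1/2}\Delta\|\le r_n+\|\zeta^{(k)}\|=O(r_n).$$

Thus $\mathsf P(\hat\theta_\lambda)=O(r_n^2)$. Also $\|\Delta\|=O(r_n/\sqrt\beta)=o(1)$, so the signs on the support are correct.

**Part (b).**

*Step 1: Restricting the penalty level.* For $j\ge7$, induction gives

$$\theta_{T,j}=m_T\,\mathrm{soft}_\gamma(\theta_j^*+\xi_j),\qquad m_T=1-\prod_{t<T}(1-\eta_t)\in[0,1],$$

where $\mathrm{soft}_\gamma$ is soft thresholding at level $\gamma$. This disposes of three cases.

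- If $m_T<1/2$, coordinate $7$ has error at least $1/4$.
- If $\gamma>n^{-1/8}$, coordinate $7$ has error at least $n^{-1/8}/2$.
- If $m_T\ge1/2$ and $\gamma<r_n/2$, the coordinates $j\ge8$ have total squared error at least $n^{2/3}r_n^2/64$.

In each case $\mathsf P(\theta_T)\ge r_n$. So assume $r_n/2\le\gamma\le n^{-1/8}$. All $o(1)$ terms below are uniform over such $\gamma$ and over the step sizes.

*Step 2: The dynamics in one block.* Write the iterate in block $k$ as $\theta^{(k)}+\chi_t\nu+w_t$, with $w_t\perp\nu$. Then $\chi_0=-k$.

Let $\varsigma_{t+1}\in[-1,1]^3$ be the subgradient of the $\ell_1$ norm produced by the step, and let $\Pi$ be the projection onto $\nu^\perp$. The update is

$$w_{t+1}=(1-\eta_t)w_t+\eta_t\Pi\big(\xi^{(k)}-\gamma\varsigma_{t+1}\big),$$

$$\frac{\chi_{t+1}-\chi_t}{\gamma\eta_t/11}=-\langle\nu,\varsigma_{t+1}\rangle-\frac{11\beta\chi_t}\gamma+\frac{\langle\nu,\xi^{(k)}\rangle}\gamma.\tag{15}$$

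The left side of (15) is the velocity of $\chi_t$ in the rescaled time $\vartheta_t=\gamma\tau_t/11$. The increments of $\vartheta_t$ are $o(1)$.

We have $|\langle\nu,\xi^{(k)}\rangle|\le\sqrt{11\beta}\,r_n=o(\gamma)$. So while $|\chi_t|\le3$, the last two terms of (15) have total magnitude at most $0.01$, and the speed is at most $5.01$.

The first recursion gives $\|w_t\|\le32e^{-\tau_t}+r_n+2\gamma$. Hence $w_t=o(1)$ once $\tau_t\ge\log n$. Up to the first such iteration, $\vartheta_t=o(1)$ and $\chi_t=-k+o(1)$.

From then on, the iterate in block $k$ is

$$(9+11k+\chi_t,\ 3-3\chi_t,\ \chi_t)+o(1).$$

If $\chi_t\in[-3,0.9]$, the first two coordinates of the next iterate are positive. Then $-\langle\nu,\varsigma_{t+1}\rangle=2-\varsigma_{t+1,3}$, and the velocity lies in $[0.99,3.01]$. If also $\chi_t\le-0.01$, the third coordinate is negative, and the velocity is at least $2.99$.

*Step 3: The two blocks are never accurate together.* In block 2, for $\vartheta_t\le1/2$,

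$$\chi_t\le-2+3.01/2+o(1)<-0.1 .$$

In block 1, $\chi_t$ reaches $0.1$ by rescaled time

$$\frac{0.99}{2.99}+\frac{0.11}{0.99}+o(1)<\frac12 .$$

It never falls below $0.1$ again. Indeed, its velocity is positive on $[0.1,0.9]$, and a step from $\chi_t>0.9$ ends at $\chi_{t+1}\ge(1-\beta)\chi_t-o(1)>0.1$.

So at every iteration, one of the two blocks has $|\chi_t|\ge0.1$. Therefore

$$\mathsf P(\theta_T)\ge\tfrac12\cdot11\beta\cdot(0.1)^2=c\,r_n .\qquad\blacksquare$$
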